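\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\title{A Feldman--H\'ajek Dichotomy for Deep Hilbert--Galerkin Methods\\ and Infinite-Dimensional Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
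\maketitle

\begin{abstract}
Deep Hilbert--Galerkin Methods solve a Hamilton--Jacobi--Bellman (HJB) equation on a Hilbert space by making its residual small under a sampling measure. We determine when a small residual forces the network to be close to the value function. For a class of parabolic SPDEs with control in both the drift and the noise, the answer is a dichotomy decided by the constant controls alone. If their Gaussian equilibria have uniformly bounded relative entropy, then the error is at most a constant times the $L^p$ residual, for an explicit Gaussian measure and a finite $p$. Otherwise no probability measure and no finite $p$ work: the value function of every problem with a smaller running cost is a limit of neural operators whose loss tends to zero.

The positive alternative extends to state-dependent noise, bounds the excess cost of the learned feedback, and requires no smoothness of the value function. It rests on an occupation inequality with an optimal threshold and an optimal constant for every $p\ge2$. This inequality admits drifts of critical regularity, to which Girsanov's theorem does not apply.
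\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}
\subsection{Model problem}
\paragraph{HJB equations on Hilbert spaces.}
On a separable Hilbert space $H$, consider the control problem
\begin{gather}
dX_t=[AX_t+b(X_t,u_t)]\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x,\label{eq:state}\\
J(x;u)=\E\int_0^\infty e^{-\gamma t}l(X_t,u_t)\,dt,\qquad V(x)=\inf_uJ(x;u),\notag
\end{gather}
where $\gamma>0$, the operator $A$ is unbounded, and controls take values in a set $U$. Its HJB equation is $\F v=0$, where
\[
\F w=\inf_{u\in U}\F^uw,\qquad
\F^uw=-\gamma w+\ip{A^*Dw}{x}+\ip{Dw}{b(x,u)}+\tfrac12\Tr[\sigma\sigma^*(x,u)D^2w]+l(x,u).
\]

\paragraph{The residual loss.}
Cohen, de Feo, Hebner and Sirignano \cite{CFHS} proposed to fix a probability measure $\mu$ on $H$ and to minimize $\|\F w\|_{L^2(\mu)}$ over Hilbert--Galerkin Neural Operators (HGNOs), that is, over neural networks in finitely many coordinates of $x$. They proved that the loss can be made arbitrarily small when there is a suitable classical solution \cite[Theorem 4.1]{CFHS}. To trust the output of the method, one needs the converse implication.

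\begin{definition}\label{def:sound}
A \emph{loss} is a pair $(\mu,p)$, where $1\le p<\infty$ and $\mu$ is a Borel probability measure on $H$ with finite $p$-th moment. It is \emph{sound} if every sequence of HGNOs with $\|\F w_n\|_{L^p(\mu)}\to0$ converges to $V$ in $\mu$-measure. A function $v\in L^p(\mu)$ is a \emph{zero-loss limit} if there are HGNOs with $w_n\to v$ and $\F w_n\to0$ in $L^p(\mu)$.
\end{definition}

\paragraph{Contributions.} We prove the following.
\begin{enumerate}
\item For the class of problems in Assumption \ref{ass:class}, a sound loss exists if and only if the Gaussian equilibria $N_u$ of the constant controls have uniformly bounded entropy relative to one of them, $N_0$. In that case the error is bounded linearly by the residual in some $L^p(N_0)$ (Theorem \ref{th:dichotomy}).
\item If this condition fails, then for \emph{every} loss, all value functions with smaller running costs are zero-loss limits. If it holds but $\mu$ is singular to $N_0$, then every element of $L^p(\mu)$ is a zero-loss limit (Theorem \ref{th:spurious}).
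\item For each $p\ge2$ we give an explicit condition on the coefficients under which the $L^p$ residual bounds the errors of both critic and actor (Theorem \ref{th:error}). Its threshold is optimal, as is the constant in the underlying occupation inequality (Theorem \ref{th:occupation}).
\end{enumerate}

\subsection{Motivation and examples}
Both examples use the stochastic heat equation of \cite[Section 7.1]{CFHS}. Thus $H=L^2(0,2\pi)$, the $e_n$ form the sine basis, and $Ae_n=-\lambda_ne_n$ with $\lambda_n=n^2/4$. The noise covariance is $Qe_n=c_ne_n$ with $c_n=n^{-2}$, and $N_0=\mathcal N(0,\mathrm{diag}(c_n/2\lambda_n))$ is the sampling measure used there.

\begin{example}[Control of the noise level]\label{ex:noise}
Let $U=[\frac12,\frac32]$, $\sigma\sigma^*=uQ$, $b=0$ and $l=0$, so that $V=0$. Put
\[
S_k(x)=\frac1k\sum_{n=k+1}^{2k}\frac{x_n^2}{c_n},\qquad s_k(x)=\frac1k\sum_{n=k+1}^{2k}\frac{2\lambda_nx_n^2}{c_n},\qquad w_k=-1+2\gamma S_k .
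\]
Then $\F w_k=2\gamma(1-s_k)-2\gamma^2S_k$. Under $N_0$, $s_k$ is an average of $k$ independent $\chi^2_1$ variables. Moreover $S_k\le s_k/(2\lambda_k)$ and $|DS_k|^2=8s_k/k$. Hence, in every $L^p(N_0)$, the residual and the gradient of $w_k$ tend to zero, while $w_k\to-1\ne V$. Theorem \ref{th:dichotomy} shows that no other sampling measure repairs this.
\end{example}

\begin{example}[Distributed control]\label{ex:drift}
Let $b(x,u)=u$ with $|u|\le R$, and $\sigma\sigma^*=Q$. This is the first test problem of \cite{CFHS} with a constraint on the control. Theorem \ref{th:error} shows that the $L^2(N_0)$ residual bounds the error if $8R^2<1$. For arbitrary $R$, the $L^p(N_0)$ residual does so if $p\ge2+4R^2$. The example is exactly critical: if $c_n=n^{-2s}$ with $s>1$, then for every $R>0$ and every bounded Lipschitz cost there is no sound loss.
\end{example}

\subsection{Literature review}
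\paragraph{Residual bounds on Hilbert spaces.}
Theorem 4.5 of \cite{CFHS} bounds the error by the residual for linear equations that are dissipative in $L^2(\mu)$. For partially observed control, \cite[Proposition 2.5]{HCFS} bounds the error by the residual along the paths of a greedy and a near-optimal control. The authors note that training controls this bound only to the extent that the sampling measure covers those paths. The present paper decides, for parabolic SPDEs, when a single measure can do so.

\paragraph{Residual bounds on $\R^d$.}
Stability results for neural HJB solvers are given in \cite{CS,Nak}, and \cite{WLHW} shows that the exponent of a Lebesgue loss may have to grow with $d$. The classical tools are the Aleksandrov--Krylov estimate \cite{Kry} and the Cordes condition \cite{Cor}, which was applied to HJB equations in \cite{SS}. The sharp Lebesgue exponents in the elliptic Aleksandrov estimate were recently determined in \cite{CTW}. They are at least $d/2$, so they give no information as $d\to\infty$.

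\paragraph{Densities with respect to Gaussian measures.}
Drift perturbations of Ornstein--Uhlenbeck processes have been treated by Girsanov's theorem, by its time-shifted version \cite{MS}, and through stationary Fokker--Planck equations \cite{BKS}. For smooth Hilbert--Schmidt perturbations of the diffusion, absolute continuity was obtained by Malliavin calculus in \cite{Heya}. Entropy bounds between diffusions with different regular coefficients appear in \cite{RW}. Estimates that depend on the regularity of the coefficients do not suffice here, since the greedy control of a network can oscillate arbitrarily fast.

\subsection{Our contributions}
Section \ref{sec:frame} fixes the setting. The rest of the paper is organized as follows.

\paragraph{A sharp occupation inequality (Section \ref{sec:occ}).}
We first bound the entropy of the controlled process relative to an Ornstein--Uhlenbeck process, both observed at an independent random time. This step combines the transport proof of Gaussian inequalities \cite{CE} with the Wasserstein calculus of \cite{AGS}. The cost $\Tr(a-I-\log a)$ that appears is familiar from Gantert's specific relative entropy \cite{Gan}, and a related static comparison of entropy with Stein kernels is in \cite{LNP}. We then apply the entropy bound to every \emph{mixture} of the two processes and integrate over the mixing weight. This produces the optimal $L^q$ bound. Integrating a family of inequalities against a power is an old device \cite{Geh}, which is also used in \cite{CTW}.

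\paragraph{The residual bounds the error (Section \ref{sec:error}).}
The occupation inequality gives a posteriori bounds whose constants do not depend on the input dimension or the weights of the network.

\paragraph{The dichotomy (Section \ref{sec:dich}).}
When the entropy condition fails, we show that for any given $\mu$, every control can be perturbed slightly so that the state stays in a fixed $\mu$-null set. Lowering the running cost near that set changes the value function by a fixed amount and changes the loss arbitrarily little.

\medskip
Our results concern self-adjoint $A$, nondegenerate noise and the population loss. We do not study sampling error or the training dynamics.

\section{The analytic framework}\label{sec:frame}
\subsection{Controlled stochastic evolution equations}
Let $\{e_n\}$ be an orthonormal basis of $H$, let $x_n=\ip{x}{e_n}$, and let $P_d$ be the projection onto the first $d$ basis vectors. Throughout,
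\[
Ae_n=-\lambda_ne_n,\quad\lambda_n\ge0,\qquad\qquad Qe_n=c_ne_n,\quad c_n>0,\quad\sum_nc_n<\infty,
\]
with $A$ self-adjoint. Finite-dimensional $H$ is allowed until Section \ref{sec:dich}. The set $U$ is a Polish space. A control is a progressively measurable $U$-valued process on any stochastic basis carrying a cylindrical Wiener process $W$ on $H$. We write $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm and $\Ent(\cdot|\cdot)$ for relative entropy.

\begin{assumption}\label{ass:basic}
The maps $b:H\times U\to H$ and $\sigma:H\times U\to\mathcal L_2(H)$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. Moreover,
\[
\sigma\sigma^*(x,u)=Q^{1/2}a(x,u)Q^{1/2}
\]
for uniformly bounded self-adjoint operators $a(x,u)\ge0$. The cost $l$ is continuous. Uniformly in $u$, it has polynomial growth and is uniformly continuous in $x$ on bounded sets.
\end{assumption}

Equation \eqref{eq:state} then has a unique mild solution, whose moments grow at most polynomially in $t$, uniformly over controls. The function $V$ is an infimum of continuous functions, hence Borel.

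\subsection{HGNOs and their residuals}
Let $\mathcal C$ consist of the functions $w(x)=\tilde w(x_1,\dots,x_d)$, $d\in\mathbb N$, where $\tilde w\in C^2(\R^d)$ and its first two derivatives have polynomial growth. By an HGNO we mean such a function in which $\tilde w$ is a one-hidden-layer network of arbitrary width, with a fixed nonconstant activation in $C_b^2(\R)$. All results remain true for any larger architecture contained in $\mathcal C$.

The next lemma is the usual verification argument; compare \cite[Proposition 2.5]{HCFS}.

\begin{lemma}\label{lem:verif}
Let Assumption \ref{ass:basic} hold and let $w\in\mathcal C$. For every control $u$,
\begin{equation}\label{eq:ito}
J(x;u)-w(x)=\E\int_0^\infty e^{-\gamma t}\F^{u_t}w(X_t)\,dt .
\end{equation}
Moreover, $|V(x)-w(x)|\le\sup_u\E\int_0^\infty e^{-\gamma t}|\F w(X_t)|\,dt$.
\end{lemma}
\begin{proof}
Since $A$ is diagonal, $P_dX$ is an It\^o process, and \eqref{eq:ito} follows from It\^o's formula in $\R^d$. The lower bound for $V-w$ follows from $\F^uw\ge\F w$.

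For the upper bound, fix $\epsilon>0$. Using a countable dense subset of $U$, choose a Borel map $\psi:H\to U$ with $\F^{\psi(y)}w(y)\le\F w(y)+\epsilon$ for all $y$. For $h>0$ put $t_h=h\lfloor t/h\rfloor$ and define $u_t=\psi(X_{t_h})$ successively on the intervals of the grid. Then
\begin{equation}\label{eq:hold}
\F^{u_t}w(X_t)\le\F w(X_t)+\epsilon+2\sup_{u\in U}|\F^uw(X_t)-\F^uw(X_{t_h})| .
\end{equation}
The mild formula and the bound $\|(I-e^{hA})e^{rA}\|\le\min(1,h/r)$ give, for $h\le1$,
\[
\|X_t-X_{t_h}\|_{L^2(\Omega)}\le|(I-e^{hA})x|+C\sqrt h+C\int_0^t\min(1,h/r)\,dr+C\Big(t\sum_nc_n(1-e^{-h\lambda_n})^2\Big)^{1/2}.
\]
The right side tends to zero as $h\to0$. The functions $\F^uw$, $u\in U$, are uniformly equicontinuous on bounded sets and obey a common polynomial bound. So the discounted expectation of the last term in \eqref{eq:hold} tends to zero. Insert \eqref{eq:hold} in \eqref{eq:ito}, and let $h\to0$ and then $\epsilon\to0$.
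\end{proof}

\section{A sharp occupation inequality on $H$}\label{sec:occ}
Let $Y^x$ solve $dY=AY\,dt+Q^{1/2}dW$ with $Y_0=x$. Let $\tau$ be a random time, independent of all other variables, with density
\[
\omega(t)=\sqrt{\gamma/(2\pi t)}\,e^{-\gamma t/2},\qquad t>0.
\]
For $2\le p<\infty$ let $q=p/(p-1)\in(1,2]$, and define
\[
\varphi_q(\alpha)=1-q\alpha^{q-1}+(q-1)\alpha^q=q(q-1)\int_1^\alpha z^{q-2}(z-1)\,dz,\qquad\alpha\ge0 .
\]
This function is convex and nonnegative, with $\varphi_q(1)=0$ and $\varphi_q(0)=\varphi_q(p)=1$. For a bounded operator $a\ge0$ and $b\in H$, set
\[
|b|_*^2=\sum_n\frac{b_n^2}{c_n(\lambda_n+\gamma/2)},\qquad\qquad\kappa_q(a,b)=\Tr\varphi_q(a)+q(q-1)|b|_*^2\in[0,\infty].
\]
In particular, $\kappa_2(a,b)=\|a-I\|_{HS}^2+2|b|_*^2$.

\begin{theorem}\label{th:occupation}
Let $X$ be a mild solution of $dX_t=(AX_t+b_t)\,dt+\sigma_t\,dW_t$, $X_0=x$, with progressively measurable coefficients and $\sigma_t\sigma_t^*=Q^{1/2}a_tQ^{1/2}$. Suppose that $\kappa_q(a_t,b_t)\le\kappa$ for all $t$, for a constant $\kappa<1$. Then, for all Borel $f\ge0$,
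\begin{equation}\label{eq:occ}
\E f(\tau,X_\tau)\le(1-\kappa)^{-1/q}\,\big(\E f(\tau,Y^x_\tau)^p\big)^{1/p}.
\end{equation}
For every $p\ge2$ and $\kappa\in(0,1)$, the constant is the smallest one for which this statement holds.
\end{theorem}

\begin{remark}\label{rem:largep}
For $p=2$ the hypothesis is of Cordes type. No smallness is needed if $p$ may be large. Indeed, suppose that $a\ge\vartheta I$ with $0<\vartheta\le1$, and that $\|a-I\|_{HS}^2/(2\vartheta)+|b|_*^2\le K$. The integral formula for $\varphi_q$ gives $\kappa_q(a,b)\le Kp/(p-1)^2$, which is less than $1$ for $p\ge K+2$.
\end{remark}

\subsection{An entropy bound in finite dimensions}
In this subsection $H=\R^d$, $Q=I$ and $\Lambda=-A$. Define the convex function
\[
\K(a,b)=\Tr(a-I-\log a)+|b|_*^2 .
\]

\begin{lemma}\label{lem:entropy}
Let $dX_t=(-\Lambda X_t+b_t)\,dt+dM_t$ and $X_0=x$, where $M$ is a continuous martingale with $d\langle M\rangle_t=a_t\,dt$. Assume that $a_t$, $a_t^{-1}$ and $b_t$ are bounded. Let $\nu$ and $m$ be the laws of $(\tau,X_\tau)$ and $(\tau,Y^x_\tau)$, and let $(\bar a,\bar b)=\E[(a_\tau,b_\tau)\mid\tau,X_\tau]$. Then
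\[
\Ent(\nu|m)\le\E\,\K(\bar a,\bar b).
\]
\end{lemma}
\begin{proof}
We differentiate the Wasserstein distance between smoothed versions of the two laws, using the facts in Appendix \ref{app:ot}.

\paragraph{Smoothing.}
Let $Z$ be an independent standard Gaussian vector and let $\epsilon>0$. Add $\sqrt\epsilon\,e^{-t\Lambda}Z$ to $X_t$ and to $Y^x_t$. The resulting processes $X^\epsilon,Y^\epsilon$ solve the same equations as before, with Gaussian initial data. Call their marginal laws $\nu_t$ and $m_t$. Then $m_t=\mathcal N(\bar y_t,\Sigma_t)$, where $\Sigma_t\ge\int_0^te^{-2s\Lambda}ds$. Since $s/(1-e^{-s})\le1+s$,
\begin{equation}\label{eq:Sigma}
\Sigma_t^{-1}\le2\Lambda+t^{-1}I .
\end{equation}
Let $g_t$ be the density of $\sqrt\epsilon\,e^{-t\Lambda}Z$. The measure $\nu_t$ has the bounded, smooth, positive density $n_t(y)=\E g_t(y-X_t)$. Define $a^\epsilon$ and $b^\epsilon$ by
\[
B_t(y):=a^\epsilon(t,y)n_t(y)=\E[a_t\,g_t(y-X_t)],\qquad b^\epsilon(t,y)n_t(y)=\E[b_t\,g_t(y-X_t)] .
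\]
Then $(a^\epsilon,b^\epsilon)(\tau,X^\epsilon_\tau)=\E[(\bar a,\bar b)\mid\tau,X^\epsilon_\tau]$, because $Z$ is independent of the other variables. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\int_0^\infty\omega(t)\int\K(a^\epsilon,b^\epsilon)\,d\nu_t\,dt\le\E\,\K(\bar a,\bar b).
\end{equation}
By It\^o's formula, $\nu_t$ and $m_t$ solve continuity equations with velocities
\[
v_t(y)=-\Lambda y+b^\epsilon(t,y)-\frac{\operatorname{div}B_t(y)}{2n_t(y)},\qquad v_t^0(y)=-\Lambda y+\tfrac12\Sigma_t^{-1}(y-\bar y_t).
\]
The ratio $\operatorname{div}B_t/n_t$ is the conditional expectation of $-\epsilon^{-1/2}a_te^{t\Lambda}Z$ given $X^\epsilon_t$. Hence $\|v_t\|_{L^2(\nu_t)}$ is bounded on bounded time intervals, as is $\|v^0_t\|_{L^2(m_t)}$.

\paragraph{Differentiating the distance.}
Let $D(t)=W_2(\nu_t,m_t)^2$. For fixed $t$, let $T=\nabla\Psi$ be the optimal map from $\nu_t$ to $m_t$. Let $S$ be the Alexandrov Hessian of $\Psi$, and put $\delta(y)=y-T(y)$. The distributional Hessian of $\Psi$ dominates $S\,dy$, and $B_t$ is smooth and positive semidefinite. Thus, for $0\le\zeta\in C_c^\infty(\R^d)$,
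\[
-\int\zeta\ip{\delta}{\operatorname{div}B_t}\,dy\le\int\zeta\Tr[B_t(I-S)]\,dy+\int\ip{B_t\nabla\zeta}{\delta}\,dy .
\]
Let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. We use monotone convergence for $\Tr[B_tS]\ge0$ and dominated convergence for the other terms. Together with \eqref{eq:derivative}, this gives, for almost every $t$,
\begin{equation}\label{eq:Dprime}
D'(t)\le\int\Big(-2\ip{\Lambda\delta}{\delta}+2\ip{b^\epsilon}{\delta}+\Tr[a^\epsilon(I-S)]-\ip{\Sigma_t^{-1}(T-\bar y_t)}{\delta}\Big)\,d\nu_t .
\end{equation}
Taking logarithms in the Jacobian equation \eqref{eq:jacobian}, we also have
\begin{equation}\label{eq:entid}
\Ent(\nu_t|m_t)=\int\Big(\log\det S+\ip{\Sigma_t^{-1}(T-\bar y_t)}{\delta}+\tfrac12\ip{\Sigma_t^{-1}\delta}{\delta}\Big)\,d\nu_t .
\end{equation}
All terms here are integrable, since $\nu_t$ has a bounded density and a finite second moment.

Add \eqref{eq:Dprime} and \eqref{eq:entid}. Then use \eqref{eq:Sigma} and the two inequalities
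\[
2\ip b\delta-\ip{\Lambda\delta}{\delta}\le|b|_*^2+\tfrac\gamma2|\delta|^2,\qquad\Tr[a(I-S)]+\log\det S\le\Tr(a-I-\log a).
\]
The first is Young's inequality, and the second is $\log\det(aS)\le\Tr(aS)-d$. We obtain
\[
D'(t)+\Ent(\nu_t|m_t)\le\Big(\frac1{2t}+\frac\gamma2\Big)D(t)+\int\K(a^\epsilon,b^\epsilon)\,d\nu_t .
\]

\paragraph{Completion of the proof.}
Since $\omega'/\omega=-\frac1{2t}-\frac\gamma2$, the last inequality reads
\[
(\omega D)'+\omega\Ent(\nu_t|m_t)\le\omega\int\K(a^\epsilon,b^\epsilon)\,d\nu_t .
\]
Using the same $Z$ in both processes shows that $D(t)\le2\E|X_t-x|^2+2\E|Y^x_t-x|^2=O(t)$. So $\omega D\to0$ as $t\to0$. Integrating in $t$ and using $\omega D\ge0$ and \eqref{eq:jensen}, we find
\[
\int_0^\infty\omega(t)\Ent(\nu_t|m_t)\,dt\le\E\,\K(\bar a,\bar b).
\]
The left side is the entropy of the law of $(\tau,X^\epsilon_\tau)$ relative to that of $(\tau,Y^\epsilon_\tau)$. Let $\epsilon\to0$ and use the joint weak lower semicontinuity of relative entropy.
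\end{proof}

\subsection{From entropy to the optimal $L^q$ bound}
\begin{proof}[Proof of Theorem \ref{th:occupation}]
We prove the inequality first and then its optimality.

\paragraph{Reduction to finite dimensions.}
Bounded functions of $(t,P_dy)$, $d\in\mathbb N$, are dense in $L^p$ of any finite measure on $(0,\infty)\times H$. Applying this to the sum of the two laws, we see that it suffices to prove \eqref{eq:occ} for $P_dX$. In the coordinates $y_n/\sqrt{c_n}$, $n\le d$, we have $Q=I$, and the diffusion matrix is the compression of $a_t$.

This compression does not increase $\kappa_q$. For the drift this is clear. For the diffusion, let $\xi_1,\dots,\xi_d$ be orthonormal eigenvectors of the compression. Jensen's inequality gives
\[
\sum_i\varphi_q(\ip{a\xi_i}{\xi_i})\le\sum_i\ip{\varphi_q(a)\xi_i}{\xi_i}\le\Tr\varphi_q(a).
\]
In dimension $d$, the set $\{\kappa_q\le\kappa\}$ is convex and compact. Its matrices are invertible, because $\varphi_q(0)=1>\kappa$. Hence Lemma \ref{lem:entropy} applies, and $\kappa_q(\bar a,\bar b)\le\kappa$. In particular $\nu=\rho\,m$ for a density $\rho$. By H\"older's inequality, it is enough to show that
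\begin{equation}\label{eq:goal}
\int\rho^q\,dm\le\frac1{1-\kappa}.
\end{equation}
We may assume $q<2$. The case $q=2$ then follows by Fatou's lemma, since $\kappa_q\to\kappa_2$ uniformly on $\{\kappa_2\le\kappa\}$ as $q\uparrow2$.

\paragraph{Mixing.}
Fix $k>0$. Toss an independent coin at time zero, and run $X$ with probability $1/(k+1)$ and $Y^x$ otherwise. Lemma \ref{lem:entropy} applies to this process. Its law at time $\tau$ has density $(k+\rho)/(k+1)$ with respect to $m$. Its conditional coefficients are $(I+r(\bar a-I),r\bar b)$, where $r=\rho/(k+\rho)$. Therefore
\begin{equation}\label{eq:mix}
\int(k+\rho)\log\frac{k+\rho}{k+1}\,dm\le\int(k+\rho)\,\K\big(I+r(\bar a-I),r\bar b\big)\,dm .
\end{equation}
Let $\alpha_1,\dots,\alpha_d$ be the eigenvalues of $\bar a$. For $s>0$ define
\begin{align*}
h(s)&=(s+1)\log\Big(1+\frac1s\Big)-1=\int_0^1\frac{1-z}{s+z}\,dz,\\
G(s)&=h(s)-(s+1)\K\Big(I+\frac{\bar a-I}{s+1},\frac{\bar b}{s+1}\Big)=h(s)-\sum_{i=1}^d\int_1^{\alpha_i}\frac{z-1}{s+z}\,dz-\frac{|\bar b|_*^2}{s+1}.
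\end{align*}
The function $G$ also depends on the point $(t,y)$, through $(\bar a,\bar b)$. Since $\int\rho\,dm=1$, the left side of \eqref{eq:mix} equals $\int\rho\,h(k/\rho)\,dm-h(k)$, where the integrand is taken to be zero on $\{\rho=0\}$. So \eqref{eq:mix} becomes
\begin{equation}\label{eq:mix2}
\int_{\{\rho>0\}}\rho\,G(k/\rho)\,dm\le h(k)\qquad\text{for all }k>0 .
\end{equation}

\paragraph{The sign of $G$.}
Let $J_i$ be the open interval with endpoints $1$ and $\alpha_i$. Then $G(s)=\int(s+z)^{-1}\,\eta(dz)$ for the signed measure
\[
\eta(dz)=(1-z)\mathbf 1_{(0,1)}(z)\,dz-\sum_i|z-1|\mathbf 1_{J_i}(z)\,dz-|\bar b|_*^2\,\delta_1(dz).
\]
Put $z_0=\min(1,\alpha_1,\dots,\alpha_d)$. The measure $\eta$ is nonnegative on $(0,z_0)$ and nonpositive on $[z_0,\infty)$. The ratio $(s+z_0)/(s+z)$ decreases in $s$ for $z<z_0$ and is nondecreasing in $s$ for $z\ge z_0$. Thus $(s+z_0)G(s)$ is nonincreasing. It follows that $G$ changes sign at most once, and only from positive to negative.

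Let $C_q=\frac1{q(q-1)}\int_0^\infty\frac{s^{q-2}}{1+s}\,ds$, which is finite for $1<q<2$. By scaling, $\int_0^\infty\frac{s^{q-2}}{s+z}\,ds=C_q\,q(q-1)z^{q-2}$. Hence
\[
\int_0^\infty s^{q-2}h(s)\,ds=C_q,\qquad\int_0^\infty s^{q-2}G(s)\,ds=C_q\big(1-\kappa_q(\bar a,\bar b)\big)\ge C_q(1-\kappa)>0 .
\]
Together with the sign pattern of $G$, this shows that $\Phi(R):=\int_0^Rs^{q-2}G(s)\,ds\ge0$ for every $R>0$.

\paragraph{Integrating over the mixtures.}
Multiply \eqref{eq:mix2} by $k^{q-2}$ and integrate over $0<k<R$. Tonelli's theorem applies, because $G\ge-\K(\bar a,\bar b)$ is bounded below by a constant. We get
\[
\int_{\{\rho>0\}}\rho^q\,\Phi(R/\rho)\,dm\le C_q .
\]
The integrand is nonnegative, so Fatou's lemma as $R\to\infty$ gives \eqref{eq:goal}.

\paragraph{Optimality.}
Take $H=\R$, $A=0$, $Q=1$, $b=0$ and $x=0$, so that $Y$ is a Brownian motion. Let $\alpha_-<1<\alpha_+$ be the solutions of $\varphi_q(\alpha)=\kappa$. Let $a(\cdot)$ be a periodic step function with values $\alpha_\pm$ such that $1/a$ has mean $1$. Since $(1-\kappa)a^{-q}=q/a-(q-1)$, the mean of $a^{-q}$ is $M:=1/(1-\kappa)$.

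Let $T_n(s)=\int_0^sa(nY_r)^{-1}dr$ and $X^n_t=Y_{T_n^{-1}(t)}$. Then $d\langle X^n\rangle_t=a(nX^n_t)\,dt$, so $X^n$ satisfies the hypothesis. For $f_n(y)=a(ny)^{1-q}$ we have $\E f_n(Y_\tau)^p=\E\,a(nY_\tau)^{-q}\to M$, and
\[
\E f_n(X^n_\tau)=\E\int_0^\infty\omega(T_n(s))\,a(nY_s)^{-q}\,ds .
\]
By the occupation times formula, almost surely $T_n(s)\to s$ and $\int_0^sa(nY_r)^{-q}dr\to Ms$, locally uniformly in $s$. Fatou's lemma gives $\liminf_n\E f_n(X^n_\tau)\ge M$. Any admissible constant is therefore at least $M^{1-1/p}=(1-\kappa)^{-1/q}$.
\end{proof}

\section{The residual bounds the errors of critic and actor}\label{sec:error}
Let $\mu_x$ denote the law of $Y^x_\tau$. If $\inf_n\lambda_n>0$, the process $Y$ has the invariant measure
\[
N_0=\mathcal N(0,C_0),\qquad C_0=\mathrm{diag}(c_n/2\lambda_n).
\]

\begin{theorem}\label{th:error}
Let Assumption \ref{ass:basic} hold and let $p\ge2$. Suppose that
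\[
\kappa:=\sup_{x,u}\kappa_q\big(a(x,u),b(x,u)\big)<1,\qquad\text{and put}\quad C=\frac2\gamma(1-\kappa)^{-1/q}.
\]
Then the following hold for every $w\in\mathcal C$.
\begin{enumerate}[label=(\roman*)]
\item For every $x\in H$, $\ |w(x)-V(x)|\le C\|\F w\|_{L^p(\mu_x)}$.
\item Let $\psi:H\to U$ be a Borel feedback whose closed loop equation has a weak mild solution from $x$, and write $\F^\psi w(y)=\F^{\psi(y)}w(y)$. Then
\[
0\le J(x;\psi)-V(x)\le C\big(\|\F^\psi w\|_{L^p(\mu_x)}+\|\F w\|_{L^p(\mu_x)}\big).
\]
\item If $\inf_n\lambda_n>0$, then $\|w-V\|_{L^p(N_0)}\le C\|\F w\|_{L^p(N_0)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In Example \ref{ex:drift}, $a=I$ and $|u|_*^2\le4|u|^2$. Hence $\kappa\le4R^2p/(p-1)^2$, which gives the positive statements made there. The quadratic cost used in \cite{CFHS} is allowed.
\end{remark}

\begin{proof}
We have $e^{-\gamma t}/\omega(t)\le\sqrt{2\pi/e}\,/\gamma\le2/\gamma$. So Theorem \ref{th:occupation} gives, for all Borel $f$,
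\begin{equation}\label{eq:krylov}
\sup_u\E\int_0^\infty e^{-\gamma t}|f(X_t)|\,dt\le C\|f\|_{L^p(\mu_x)} .
\end{equation}
Lemma \ref{lem:verif} now gives (i). By \eqref{eq:ito} and \eqref{eq:krylov}, $|J(x;\psi)-w(x)|\le C\|\F^\psi w\|_{L^p(\mu_x)}$, and (ii) follows. For (iii), integrate the $p$-th power of (i) and use $\int\mu_x\,N_0(dx)=N_0$.
\end{proof}

\begin{proposition}[The threshold is optimal]
Let $\inf_n\lambda_n>0$, $p\ge2$ and $\kappa>1$. There is a problem with $\kappa_q\equiv\kappa$ for which the estimate in Theorem \ref{th:error}(iii) fails for every constant $C$.
\end{proposition}
\begin{proof}
Choose $\alpha>p$ with $\varphi_q(\alpha)=\kappa$. Let $U$ be a single point, $b=0$, $l=0$ and $a=I+(\alpha-1)e_1\otimes e_1$. Then $V=0$. Write $y(x)=x_1\sqrt{2\lambda_1/c_1}$. For $0\le f\in C_c^\infty(\R)$, the function $w(x)=\E\int_0^\infty e^{-\gamma t}f(y(X_t))\,dt$ lies in $\mathcal C$ and satisfies $\F w=-f\circ y$. The estimate would give
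\[
\E\int_0^\infty e^{-\gamma t}f(y(X_t))\,dt\le C\|f\|_{L^p(\mathcal N(0,1))}\qquad\text{when }X_0\sim N_0 .
\]
Here $y(X_t)$ is centered Gaussian with variance tending to $\alpha$. Fix $\alpha'\in(p,\alpha)$ and let $f$ increase to $e^{y^2/(2\alpha')}$. The right side stays bounded, while the left side diverges.
\end{proof}

\section{Constant controls decide whether a sound loss exists}\label{sec:dich}
From now on $\dim H=\infty$, and we consider the following class of problems.

\begin{assumption}\label{ass:class}
\begin{enumerate}[label=(\roman*)]
\item We have $0<\lambda_1\le\lambda_2\le\dots$, and $\sup_ne^{-t\lambda_n}/c_n<\infty$ for every $t>0$.
\item The coefficients have the form
\[
b(x,u)=b_0(u)+Q^{1/2}\beta(x,u),\qquad\sigma(x,u)=Q^{1/2}a(u)^{1/2}.
\]
The maps $b_0,\beta$ (with values in $H$) and $l$ are bounded and continuous. The maps $b$ and $l$ are Lipschitz in $x$ uniformly in $u$, and $b$ has Lipschitz constant $L<\gamma$. The map $a$ is strongly continuous, and $\vartheta I\le a(u)\le\vartheta^{-1}I$ for some $\vartheta>0$. There is $u_0\in U$ with $b_0(u_0)=0$ and $a(u_0)=I$.
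\item With $a_{ij}(u)=\ip{a(u)e_i}{e_j}$, there is $M\ge1$ such that $\sup_u\sum_{i,j:\,\lambda_j>M\lambda_i}a_{ij}(u)^2<\infty$.
\end{enumerate}
\end{assumption}

Condition (i) is the strong Feller property of $Y$, and it forces $\lambda_n\to\infty$. Condition (iii) restricts only the correlation between very different frequencies. It holds whenever the $a(u)$ are diagonal.

Let $N_u$ be the invariant measure of the linear equation
\begin{equation}\label{eq:linear}
dX_t=[AX_t+b_0(u)]\,dt+Q^{1/2}a(u)^{1/2}dW_t .
\end{equation}
It is Gaussian, with mean $(-A)^{-1}b_0(u)$ and covariance matrix $\sqrt{c_ic_j}\,a_{ij}(u)/(\lambda_i+\lambda_j)$. In particular, $N_{u_0}=N_0$.

\begin{theorem}[Dichotomy]\label{th:dichotomy}
Let Assumption \ref{ass:class} hold. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\sup_{u\in U}\Ent(N_u|N_0)<\infty$.
\item There exists a sound loss $(\mu,p)$.
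\item There are $p,C<\infty$ such that $\|w-V\|_{L^p(N_0)}\le C\|\F w\|_{L^p(N_0)}$ for every HGNO $w$.
\end{enumerate}
\end{theorem}

The next theorem describes how soundness fails. For bounded Lipschitz $g:H\to\R$, let $V_g$ be the value function for the running cost $l(x,u)-g(x)$.

\begin{theorem}[Zero-loss limits]\label{th:spurious}
Let Assumption \ref{ass:class} hold and let $(\mu,p)$ be any loss.
\begin{enumerate}[label=(\roman*)]
\item If (a) fails, then $V_g$ is a zero-loss limit for every bounded Lipschitz $g\ge0$. In particular, so is $V-c$ for every constant $c\ge0$.
\item If (a) holds and $\mu\perp N_0$, then every element of $L^p(\mu)$ is a zero-loss limit.
\item If $(\mu,p)$ is sound, then $N_0\ll\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:Gamma}
Consider the array
\[
\Gamma(u)=\bigg(\Big(\frac{\ip{b_0(u)}{e_n}}{\sqrt{c_n\lambda_n}}\Big)_n,\ \Big(\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}\big(a_{ij}(u)-\delta_{ij}\big)\Big)_{i,j}\bigg).
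\]
The covariance of $N_u$ lies between $\vartheta C_0$ and $\vartheta^{-1}C_0$. By Appendix \ref{app:gauss}, condition (a) therefore says that $\sup_u\|\Gamma(u)\|_{\ell^2}<\infty$. It does not involve the cost. It fails in Example \ref{ex:noise}. It also fails in Example \ref{ex:drift} for $s>1$, where $\|\Gamma(Re_n)\|_{\ell^2}=2Rn^{s-1}$. In finite dimensions it would hold automatically.
\end{remark}

\begin{remark}
Two Gaussian measures are either equivalent or singular. So even when (a) holds, a Gaussian sampling measure that is not equivalent to $N_0$ admits every function as a zero-loss limit. An example is $\mathcal N(0,tC_0)$ for any $t\ne1$.
\end{remark}

\subsection{Realizing perturbed value functions by HGNOs}
Fix a loss $(\mu,p)$. Let $\mathcal G$ be the closure of $\{(w,\F w):w\text{ an HGNO}\}$ in $L^p(\mu)\times L^p(\mu)$. Thus $v$ is a zero-loss limit exactly when $(v,0)\in\mathcal G$.

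We also need relaxed controls. Choose a dense sequence $(u_i)_{i\ge0}$ in $U$ starting with $u_0$. Let $\bar U$ be the set of probability vectors $\pi=(\pi_i)_{i\ge0}$, with the $\ell^1$ metric. Extend $b_0,\beta,a,l$ to $\bar U$ by averaging; for instance, $a(\pi)=\sum_i\pi_ia(u_i)$. Assumption \ref{ass:class}(ii) is preserved and $\F$ is unchanged. Define $N_\pi$ and $\Gamma(\pi)$ as before.

\begin{lemma}\label{lem:realize}
Let $g$ be bounded and Lipschitz. Then $(V_g,g)\in\mathcal G$, and $V_g$ is unchanged if $U$ is replaced by $\bar U$.
\end{lemma}
\begin{proof}
We project, cut off, and approximate by a network.

\paragraph{Projection.}
Let $v^d$ be the value function on $P_dH$ for the cost $l-g$ and the equation
\[
dX^d_t=[AX^d_t+P_db(X^d_t,u_t)]\,dt+P_d\sigma(u_t)\,dW_t .
\]
Since $L<\gamma$, the functions $v^d$ are bounded and Lipschitz, uniformly in $d$. Each is the unique bounded, uniformly continuous viscosity solution of its finite-dimensional Bellman equation \cite[Chapter 3]{FGS}. It is therefore the same for $U$ and for $\bar U$. This equation is uniformly elliptic, and its coefficients are locally bounded and Lipschitz uniformly in $u$. Hence $v^d\in C^2(P_dH)$, by the Evans--Krylov--Safonov theorem \cite{Saf}.

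Start $X^d$ at $P_dx$ and drive it by the same control and noise as $X$. Then
\[
|X_t-X^d_t|\le|(I-P_d)X_t|+L\int_0^t|X_s-X^d_s|\,ds .
\]
Integrating against $e^{-\gamma t}$ and using the mild formula gives
\[
(\gamma-L)\,\E\int_0^\infty e^{-\gamma t}|X_t-X^d_t|\,dt\le|(I-P_d)x|+\frac{\|b\|_\infty}{\lambda_{d+1}}+\Big(\sum_{n>d}\frac{c_n}{2\vartheta\lambda_n}\Big)^{1/2}.
\]
The right side does not depend on the control and tends to zero. So $w^d:=v^d\circ P_d$ converges boundedly and pointwise to $V_g$, for either control set. This proves the second assertion. Moreover, the Bellman equation and the uniform Lipschitz bound give
\[
|\F w^d(x)-g(P_dx)|\le C\min\big(1,|x-P_dx|\big),
\]
with $C$ independent of $d$. Thus $(w^d,\F w^d)\to(V_g,g)$ in $L^p(\mu)\times L^p(\mu)$. It remains to show that $(w^d,\F w^d)\in\mathcal G$ for each fixed $d$.

\paragraph{Cutoff.}
Let $\zeta_R(x)=\zeta(P_dx/R)$, where $\zeta\in C_c^\infty(P_dH;[0,1])$ equals $1$ on the unit ball. The product rule gives
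\[
\F^u(\zeta_Rw^d)=\zeta_R\F^uw^d+(1-\zeta_R)l+E^u_R .
\]
The remainder $E^u_R$ is bounded uniformly in $x$, $u$ and $R\ge1$, because $w^d$, $Dw^d$ and $\ip{AD\zeta_R}{x}$ are. So $\F(\zeta_Rw^d)$ is bounded uniformly in $R$, and it equals $\F w^d$ where $|P_dx|<R$. By dominated convergence, it suffices to treat cylindrical functions with profile in $C_c^2(\R^d)$.

\paragraph{Networks.}
For two $C^2$ functions of the first $d$ coordinates,
\[
|\F w-\F w'|\le C_d(1+|P_dx|)\big(|w-w'|+|Dw-Dw'|+\|D^2w-D^2w'\|\big).
\]
By \cite[Theorem 4]{Hor}, networks approximate any function in $C_c^2(\R^d)$, together with its first two derivatives, in $L^p$ of any finite measure. Apply this to the image of $(1+|P_dx|)^p\mu(dx)$ under $P_d$.
\end{proof}

\subsection{Controls that avoid the sampling measure}
A \emph{step control} is a control that takes finitely many values and is constant on each interval of a finite deterministic partition of $[0,\infty)$.

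\begin{lemma}\label{lem:equiv}
Under a constant control $\pi\in\bar U$, the law of $X_t$ is equivalent to $N_\pi$, for every $x\in H$ and $t>0$.
\end{lemma}
\begin{proof}
We have $Q^{1/2}\beta=\sigma(\pi)a(\pi)^{-1/2}\beta$, and $a(\pi)^{-1/2}\beta$ is bounded. By Girsanov's theorem we may therefore assume $\beta=0$. Write $N_\pi=\mathcal N(m_\pi,C_\pi)$. Then
\[
X_t\sim\mathcal N\big(m_\pi+e^{tA}(x-m_\pi),\ C_\pi-e^{tA}C_\pi e^{tA}\big).
\]
This covariance lies between $\vartheta(1-e^{-2\lambda_1t})C_0$ and $\vartheta^{-1}C_0$. The operator $C_0^{-1/2}e^{tA}$ is bounded by Assumption \ref{ass:class}(i), and $C_\pi$ is trace class. Both conditions in Appendix \ref{app:gauss} follow.
\end{proof}

\begin{lemma}\label{lem:hide}
Suppose that (a) fails. Then there is a Borel set $E$ with $\mu(E)=0$ and with the following property. For every bounded Lipschitz $g$, every $x\in H$ and every $\epsilon>0$, there is an $\epsilon$-optimal $\bar U$-valued control for $V_g(x)$ under which $\mathbb P(X_t\in E)=1$ for all $t>0$.
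\end{lemma}
\begin{proof}
We first find a dense set of relaxed actions whose equilibria are singular to $\mu$.

\paragraph{One singular action.}
Each entry of $\Gamma(u)$ is bounded and continuous in $u$. So $\pi\mapsto\sum_i\pi_i\Gamma(u_i)$ is a linear map on $\ell^1$ with continuous entries, and it agrees with $\Gamma$ on $\bar U$. Suppose that it sent $\bar U$ into $\ell^2$. Then it would send $\ell^1$ into $\ell^2$, and it would be bounded by the closed graph theorem. This would give $\sup_i\|\Gamma(u_i)\|_{\ell^2}<\infty$, and then (a), by density and Fatou's lemma. Hence there is $\pi^*\in\bar U$ with $\Gamma(\pi^*)\notin\ell^2$.

\paragraph{A dense set of singular actions.}
Fix $\pi\in\bar U$. Since $\Gamma(u_0)=0$, we can choose $\pi'$ equal to either $\pi^*$ or the point mass at $u_0$ so that $\Gamma(\pi')-\Gamma(\pi)\notin\ell^2$. Put $\pi_s=(1-s)\pi+s\pi'$ for $0\le s\le1$. The map $\Gamma$ is affine, so by Appendix \ref{app:gauss} the measures $N_{\pi_s}$ are pairwise singular.

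The densities of their $\mu$-absolutely continuous parts are therefore supported on pairwise $\mu$-almost disjoint sets. Only countably many of these sets can have positive measure. Thus $N_{\pi_s}\perp\mu$ for some arbitrarily small $s$. Since $\bar U$ is separable, there is a countable dense set $\Pi\subset\bar U$ with $N_\pi\perp\mu$ for all $\pi\in\Pi$. Choose a $\mu$-null Borel set $E$ with $N_\pi(E)=1$ for all $\pi\in\Pi$.

\paragraph{Completion of the proof.}
Consider a step control with values in $\Pi$. Conditioning at the last partition point before $t$ and using Lemma \ref{lem:equiv}, we see that $\mathbb P(X_t\in E)=1$ for all $t>0$. It remains to show that such controls are nearly optimal.

Every $\bar U$-valued control $u$ is a limit, in measure for $e^{-\gamma t}dt\otimes\mathbb P$, of step controls $u^n$ with values in $\Pi$ \cite[Lemma 3.2.6]{Kry}. The corresponding states satisfy $|X^n_t-X_t|\le|R^n_t|+L\int_0^t|X^n_s-X_s|\,ds$, where
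\[
R^n_t=\int_0^te^{(t-s)A}[b(X_s,u^n_s)-b(X_s,u_s)]\,ds+\int_0^te^{(t-s)A}[\sigma(u^n_s)-\sigma(u_s)]\,dW_s .
\]
By It\^o's isometry and dominated convergence, $\E\int_0^\infty e^{-\gamma t}|R^n_t|\,dt\to0$. Since $L<\gamma$, the same holds for $|X^n_t-X_t|$. Hence the costs of $u^n$ converge to the cost of $u$.
\end{proof}

\subsection{Proof of the dichotomy}
\begin{proof}[Proof of Theorem \ref{th:spurious}]
Given a $\mu$-null Borel set $E$, choose decreasing open sets $O_k\supset E$ with $\mu(O_k)\to0$. Put
\[
\chi_{k,j}(x)=\min\big(1,\,j\operatorname{dist}(x,H\setminus O_k)\big).
\]
These Lipschitz functions increase to $\mathbf 1_{O_k}$ as $j\to\infty$. Let $g$ be bounded and Lipschitz. By Lemma \ref{lem:realize}, $(V_{g\chi_{k,j}},g\chi_{k,j})\in\mathcal G$. The first components are uniformly bounded, and the second have $L^p(\mu)$ norm at most $\|g\|_\infty\mu(O_k)^{1/p}$. Since $\mathcal G$ is closed, we obtain the following principle:
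\begin{equation}\label{eq:principle}
\text{if }v=\lim_{k\to\infty}\lim_{j\to\infty}V_{g\chi_{k,j}}\text{ exists pointwise, then }v\text{ is a zero-loss limit.}
\end{equation}

(i) Take $E$ from Lemma \ref{lem:hide} and let $g\ge0$. Then $V_{g\chi_{k,j}}\ge V_g$. Fix $x$ and $\epsilon>0$, and use the control from Lemma \ref{lem:hide}; by Lemma \ref{lem:realize}, relaxed controls give the same value functions. Along this control, $\chi_{k,j}(X_t)\to1$ almost surely as $j\to\infty$, for every $t>0$. Dominated convergence gives $\limsup_jV_{g\chi_{k,j}}(x)\le V_g(x)+\epsilon$. So $\lim_jV_{g\chi_{k,j}}=V_g$ for every $k$, and \eqref{eq:principle} applies. The choice $g\equiv\gamma c$ gives $V_g=V-c$.

(ii) We first check that (a) implies the hypothesis of Theorem \ref{th:error}. When $M^{-1}\le\lambda_i/\lambda_j\le M$, the weights in $\Gamma$ are at least $2\sqrt M/(1+M)$. So (a) and Assumption \ref{ass:class}(iii) give $\sup_u\|a(u)-I\|_{HS}<\infty$. Also,
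\[
|b(x,u)|_*\le\|\Gamma(u)\|_{\ell^2}+\sqrt{2/\gamma}\,\|\beta\|_\infty .
\]
By Remark \ref{rem:largep},
\begin{equation}\label{eq:p0}
\text{under (a), Theorem \ref{th:error} applies with some finite exponent }p_0 .
\end{equation}

Now choose $E$ with $\mu(E)=0$ and $N_0(E)=1$. Let $w$ be cylindrical with profile in $C_c^\infty(\R^d)$. Then $g=\F w$ is bounded and Lipschitz. Lemma \ref{lem:verif}, applied to the cost $l-g$, shows that $V_g=w$. By \eqref{eq:krylov},
\[
|V_{g\chi_{k,j}}(x)-w(x)|\le C\|g\|_\infty\|1-\chi_{k,j}\|_{L^{p_0}(\mu_x)} .
\]
Lemma \ref{lem:equiv} with $\beta=0$ and $\pi=u_0$ gives $\mu_x(E)=1$. So the right side tends to zero as $j\to\infty$, for every $x$. By \eqref{eq:principle}, $w$ is a zero-loss limit. Such functions are dense in $L^p(\mu)$, and the set of zero-loss limits is closed.

(iii) Suppose that $\mu(E)=0<N_0(E)$. Under the constant control $u_0$, Lemma \ref{lem:equiv} gives
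\[
r(x):=\E\int_0^\infty e^{-\gamma t}\mathbf 1_E(X_t)\,dt>0\qquad\text{for all }x .
\]
Take $g$ equal to a constant $c>0$. Both limits in \eqref{eq:principle} exist by monotonicity, and $v\le\|l\|_\infty/\gamma-cr$. Since $V\ge-\|l\|_\infty/\gamma$, for large $c$ the zero-loss limit $v$ differs from $V$ on a set of positive $\mu$-measure. So the loss is not sound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dichotomy}]
Condition (a) implies (c), by \eqref{eq:p0} and Theorem \ref{th:error}(iii). Condition (c) implies (b), with $\mu=N_0$. If (a) fails, Theorem \ref{th:spurious}(i) shows that $V-1$ is a zero-loss limit for every loss, so (b) fails.
\end{proof}

\begin{remark}
Assumption \ref{ass:class}(iii) was used only to obtain \eqref{eq:p0}. Thus the necessity of (a), and parts (i) and (iii) of Theorem \ref{th:spurious}, hold for arbitrary correlations between frequencies. We do not claim that (a) is sufficient in that generality.
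\end{remark}

\appendix
\section{Appendix}
\subsection{Optimal transport facts}\label{app:ot}
Let $\nu,m$ be probability measures on $\R^d$ with finite second moments and positive densities $n,n^0$. The optimal map for the quadratic cost is $T=\nabla\Psi$, where $\Psi$ is convex and finite on $\R^d$. The Alexandrov Hessian $S$ of $\Psi$ is the density of the absolutely continuous part of its distributional Hessian, and the singular part is positive semidefinite. By \cite[Theorem 4.4]{McC},
\begin{equation}\label{eq:jacobian}
n(y)=n^0(T(y))\det S(y)\qquad\text{for almost every }y .
\end{equation}
Suppose that two weakly continuous curves $\nu_t,m_t$ of such measures solve continuity equations with velocities $v_t,v^0_t$, whose norms in $L^2(\nu_t)$ and $L^2(m_t)$ are locally integrable in time. Then $W_2(\nu_t,m_t)^2$ is locally absolutely continuous, and for almost every $t$,
\begin{equation}\label{eq:derivative}
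\frac d{dt}W_2(\nu_t,m_t)^2\le2\int\ip{y-T_t(y)}{v_t(y)-v^0_t(T_t(y))}\,\nu_t(dy).
\end{equation}
See \cite[Theorems 8.3.1 and 8.4.7, Remark 8.4.8, and Lemma 4.3.4]{AGS}.

\subsection{Gaussian measures on Hilbert spaces}\label{app:gauss}
Let $C,C'$ be covariance operators bounded above and below by positive multiples of $C_0$. By the Feldman--H\'ajek theorem \cite[Chapter 2]{DZ}, the measures $\mathcal N(m,C)$ and $\mathcal N(m',C')$ are equivalent if
\[
m-m'\in C_0^{1/2}H\qquad\text{and}\qquad\|C_0^{-1/2}(C-C')C_0^{-1/2}\|_{HS}<\infty,
\]
and they are singular otherwise. With $R=C_0^{-1/2}CC_0^{-1/2}$,
\[
\Ent(\mathcal N(m,C)|N_0)=\tfrac12|C_0^{-1/2}m|^2+\tfrac12\Tr(R-I-\log R).
\]
If $\vartheta I\le R\le\vartheta^{-1}I$, the trace is comparable to $\|R-I\|_{HS}^2$, with constants depending only on $\vartheta$. For $N_\pi$, the pair $(C_0^{-1/2}m/\sqrt2,\,R-I)$ has entries $\Gamma(\pi)$. Hence $\Ent(N_\pi|N_0)$ is comparable to $\|\Gamma(\pi)\|_{\ell^2}^2$, and $N_\pi\perp N_{\pi'}$ exactly when $\Gamma(\pi)-\Gamma(\pi')\notin\ell^2$.

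\end{document}
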